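\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbB}{\mathbb{B}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\calZ}{\mathcal{Z}}

\newtheorem{thm}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{Forward Lipschitz Continuity and Collapse in\\ Power Grids with Saturating Controllers:\\ A Generic Characterization and Its Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
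\maketitle

\begin{abstract}
We study when the steady state of an AC power grid can follow changing loads and set-points if its local controllers saturate. The controllers are described by piecewise smooth semialgebraic characteristics. Trajectories are known to exist if the feasible domain is forward Lipschitz continuous. When required for all Lipschitz variations of loads and set-point ranges, this property amounts to a sign condition on exponentially many determinants. We prove that the condition is exact on every connected graph, for all line and shunt admittances outside a set of measure zero: it fails at a state if and only if there are arbitrarily close states from which some load ramp, at frozen set-points, admits no continuous trajectory. A three-bus example shows that the exceptional set cannot be dropped. We then show that on radial networks with $n$ buses, with arbitrary losses and flow directions, the condition can be decided in $O(n^2\log n)$ arithmetic operations, whereas deciding it is coNP-complete on networks with a single cycle.
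\end{abstract}

\section{Introduction}

Feedback optimization steers a power grid towards an economic operating point by updating set-points from measurements, and leaves it to the grid to solve the power flow equations~\cite{pursuit,irregular}. The closed loop is a projected dynamical system. Its domain is cut out by these equations and by the saturation of local controllers, and it moves with the load. Such a model is meaningful only as long as its trajectories exist.

Hauswirth, Suboti\'c, Bolognani, Hug and D\"orfler~\cite{source} proved existence on domains that are \emph{forward Lipschitz continuous}, and proposed to verify this property by a rank condition in every saturation regime. In a two-bus example they found the condition to fail only at the point of voltage collapse. They expected this correspondence to extend to general networks, anticipated further singular regimes caused by saturation, and left the characterization of these regimes open.

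There are two obstacles. First, a singular Jacobian need not stop a trajectory, as the equation $x^3=t$ shows. It is therefore unclear whether the Lipschitz hypothesis marks a real limit of operation. Second, $m$ saturating controllers generate at least $2^m$ regimes, which cannot be examined one by one.

In this paper, we address both obstacles for the full AC equations with piecewise smooth semialgebraic local controllers. We ask for well-posedness whatever range of set-points is available, so we do not count on redispatch to rescue the grid. This is equivalent to \emph{coherence}: the Jacobian determinants of all regimes that meet at a state have the same nonzero sign.

Our first result is that, on any connected graph and for almost all line and shunt admittances, the incoherent states are exactly the limits of \emph{collapse states}. These are states from which some load ramp at frozen set-points leaves no feasible point nearby. The statement covers every state of such a network, however degenerate. It is false for some exceptional admittances.

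Our second result determines how hard it is to recognize these states. On radial networks, coherence can be decided exactly in $O(n^2\log n)$ operations, although any prescribed regime can be the only offending one. The reason is that all regimes of a subtree can be summarized by a cone in $\bbR^3$ with linearly many extreme rays. With one cycle the problem is coNP-complete, even at a flat voltage profile.

Collapse at a singular Jacobian~\cite{sauer} and at a reactive limit~\cite{dobson} are classical, and current tools track them numerically along a given load direction~\cite{cheng,anton}. Coherence is the coherent orientation condition of variational analysis, and its equivalence with Lipschitz behavior is known in essence~\cite{kojima,robinson,dontchev}. For polynomial maps, the link between openness and the sign of the Jacobian is in~\cite{gamboa}. What we add is that, generically, a power flow determinant cannot touch zero anywhere without changing sign. Testing coherence is a structured form of P-matrix recognition, which is coNP-complete in general~\cite{coxson}. The closest tractable case that we know is robust nonsingularity of tridiagonal matrices~\cite{baron}. Signs of voltage sensitivities in radial networks are studied in~\cite{mester}. In contrast to coherence, AC feasibility is NP-hard already on trees~\cite{lehmann}.

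Section~\ref{sec:prelim} introduces the model, coherence and collapse. Section~\ref{sec:collapse} proves the generic characterization. Section~\ref{sec:networks} treats radial networks and networks with one cycle. The main algebraic step is proved in the appendix.

\section{Preliminaries \& Basic Results}\label{sec:prelim}

We write $j=\sqrt{-1}$ and identify $\bbC^n$ with $\bbR^{2n}$, with inner product $\langle\lambda,s\rangle=\re\sum_i\bar\lambda_is_i$. The closed unit ball is $\bbB$. The closure, convex hull and convex conic hull of $A$ are $\cl A$, $\co A$ and $\cone A$.

If angles are read as points of the unit circle, the grid equations below are semialgebraic. We use the following standard facts about semialgebraic sets and maps~\cite{dries}. A set splits into finitely many $C^1$ cells on which a given map is $C^1$ of constant rank. Dimension is additive along fibers, and $\dim(\cl A\setminus A)<\dim A$ for $A\neq\emptyset$. Families of non-empty sets have semialgebraic selections. A set with empty interior has measure zero, and a closed set of codimension at least two does not disconnect a ball.

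\subsection{Grids with saturating controllers}

Consider a connected graph with buses $0,\dots,n$. The voltage at bus $i$ is $V_i=v_ie^{j\theta_i}$ with $v_i>0$, and $V_0=1$. The admittance matrix $Y$ is complex symmetric, with $Y_{ik}=0$ for distinct non-adjacent buses. The power injected into the network at bus $i\geq1$ is
\[
 S_i=\sum\nolimits_{k=0}^n \bar Y_{ik}V_i\bar V_k .
\]
The entries $Y_{11},\dots,Y_{nn}$, together with one entry $Y_e$ for each line $e$, are coordinates on a real vector space $\calY$. They correspond linearly and bijectively to the line admittances $-Y_e$ and the shunt admittances $y_i=\sum_kY_{ik}$.

The controller at bus $i$ ties $v_i$ to a local injection $g_i$. We describe it by its \emph{characteristic}, a continuous semialgebraic curve
\[
 \xi_i\mapsto (v_i,g_i)\in(0,\infty)\times\bbC
\]
on an open interval. Finitely many \emph{breakpoints} divide the curve into pieces. Each piece is $C^1$ with nonzero derivative, up to and including the breakpoints.

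A bus without a controller has $(v,g)=(\xi,0)$. A voltage regulator with set-point $1$ and reactive limits $\pm q_{\max}$ has
\begin{equation}\label{eq:avr}
 v=1+\xi-\sat\xi,\qquad g=-j\sat\xi ,
\end{equation}
where $\sat$ clips to $[-q_{\max},q_{\max}]$. Its three pieces are the PV regime and the two PQ regimes of~\cite{source}. Piecewise linear volt-var and volt-watt curves and polynomial load models also fit.

The \emph{state} is $x=(\theta_1,\xi_1,\dots,\theta_n,\xi_n)$, and
\[
 F(x):=g-S\in\bbC^n
\]
is the net demand that it serves. Given a demand $w(t)\in\bbC^n$ and a range $\calU(t)\subset\bbC^n$ of set-point injections, the feasible domain is
\begin{equation}\label{eq:domain}
 \calX(t)=\{(x,u)\mid F(x)=w(t)-u,\ u\in\calU(t)\}.
\end{equation}
Following~\cite{source}, $\calU$ is forward Lipschitz continuous with constant $L$ if $\calU(t)\subset\calU(t+\delta)+L\delta\bbB$ for all $t$ and all small $\delta>0$. We require the local version of this property for~\eqref{eq:domain}.

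\begin{definition}[Well-posedness]
The grid is \emph{well posed at $x^*$} if there are a neighborhood $O$ of $x^*$ and $L>0$ with the following property. For every $1$-Lipschitz $w$, every $\calU$ that is forward Lipschitz continuous with constant $1$, and every $(x,u)\in\calX(t)$ with $x\in O$,
\[
 (x,u)\in\calX(t+\delta)+L\delta\bbB\quad\text{for all small }\delta>0 .
\]
\end{definition}

\subsection{Coherence and collapse}

A \emph{regime $\sigma$ at $x$} selects, for every bus, a piece that contains $\xi_i$. The \emph{tangent} of the selected piece is $(\alpha_i,\nu_i):=(v_i'/v_i,\,g_i')\neq0$. For a variation $h=(\delta\theta_i,\delta\xi_i)_i$, put $\rho_0=\delta\theta_0=0$ and
\[
 \rho_i=\alpha_i\,\delta\xi_i,\qquad
 \zeta_{ik}=V_i\bar V_k\big(\rho_i+\rho_k+j(\delta\theta_i-\delta\theta_k)\big).
\]
The Jacobian $J_\sigma$ of $F$ in regime $\sigma$ is given by
\begin{equation}\label{eq:jac}
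 (J_\sigma h)_i=\nu_i\,\delta\xi_i-2\bar Y_{ii}v_i^2\rho_i-\sum\nolimits_{k\neq i}\bar Y_{ik}\zeta_{ik}.
\end{equation}
We write $d_\sigma=d_\sigma(x,Y)$ for its real determinant. The tangent at bus $i$ enters only the column of $\delta\xi_i$, and it does so linearly.

\begin{definition}[Coherence]
A state is \emph{coherent} if the determinants $d_\sigma$ of all its regimes are nonzero and have the same sign.
\end{definition}

The next result adapts~\cite{kojima,robinson,dontchev} to our model. We include the short proof.

\begin{prop}\label{prop:coherent}
The following are equivalent: (i) $x^*$ is coherent; (ii) $F$ maps a neighborhood of $x^*$ bijectively onto a neighborhood of $F(x^*)$, with Lipschitz inverse; (iii) the grid is well posed at $x^*$.
\end{prop}

\begin{proof}
(i)$\Rightarrow$(ii). The generalized Jacobian of $F$ at $x^*$ is $\co\{J_\sigma\}$. By linearity in each column, the determinant of any of its elements is a convex combination of the $d_\sigma$, and hence nonzero. Clarke's inverse function theorem~\cite{clarke} gives (ii).

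(ii)$\Rightarrow$(iii). Choose $u'\in\calU(t+\delta)$ within $\delta$ of $u$, and apply the local inverse to $w(t+\delta)-u'$.

(iii)$\Rightarrow$(i). Take $x\in O$, $\calU=\{0\}$ and $w(t)=F(x)+tr$ with $\|r\|=1$. A limit of difference quotients yields $h$ with $\|h\|\leq L$ and directional derivative $F'(x;h)=r$. Thus $\|\nabla F^{-1}\|\leq L$ away from breakpoints, and all $d_\sigma(x^*)$ are nonzero by continuity.

If their signs differ, they differ for two regimes that disagree at a single bus. Move all other buses slightly into their selected pieces. At the resulting state the two Jacobians are $[A,c^+]$ and $[A,c^-]$, up to the order of columns. The values of $F'(x;\cdot)$ have the form $Ah'+c^+\max(\eta,0)+c^-\min(\eta,0)$. The nonzero functional $\det[A,\cdot\,]$ does not change sign on them. Hence $F'(x;\cdot)$ is not onto, a contradiction.
\end{proof}

Incoherence only says that a Lipschitz bound fails. The next notion says that trajectories cease to exist.

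\begin{definition}[Collapse]
A state $x$ is a \emph{collapse state} if there are $r\in\bbC^n$ and a neighborhood $O$ of $x$ such that $F(x)+tr\notin F(O)$ for all small $t>0$. It is a \emph{fold} if there is a $C^1$ function $\psi$ near $F(x)$ with $\nabla\psi\neq0$, $\psi(F(x))=0$ and $\psi\circ F\geq0$ near $x$.
\end{definition}

Every fold is a collapse state: take $r=-\nabla\psi(F(x))$. At a collapse state, the ramp in direction $r$ with frozen set-points admits no continuous trajectory, whatever the solution concept. In general, a singular Jacobian does not imply that collapse is near.

\begin{example}\label{ex:triangle}
Take a triangle without controllers and $Y=-jB$, where $B_{11}=B_{22}=5$, $B_{12}=3$, $B_{10}=-4$ and $B_{20}=-12$. In the coordinates $V$, and up to a linear isomorphism of the target, $F$ is
\[
 \Phi(V)=\big(\bar V_1(5V_1+3V_2-4),\ \bar V_2(3V_1+5V_2-12)\big).
\]
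At $V^*=(1,1)$ the Jacobian is symmetric, with kernel
\[
 K=\{a(1,-3)+jb(3,-1)\mid a,b\in\bbR\}.
\]
For $h\in K$ one has $\Phi(V^*+h)-\Phi(V^*)=(-4\bar h_1^2,4\bar h_2^2)$. Pairing this with $(1,-3)$ and $j(3,-1)$ gives the reduced quadratic map
\[
 q(a,b)=16\,(3b^2-7a^2,\ 6ab).
\]
It vanishes only at $0$ and has degree $-2$, and $\det\nabla q$ is a negative definite form.

On the plane $\Pi=V^*+jK$, which is transversal to $K$, substitution gives $\nabla\Phi(V)=\diag(\bar V)\nabla\Phi(V^*)$. So $\det\nabla\Phi$ vanishes to second order on $\Pi$. Its quadratic part along $K$ at $V^*$ is a nonzero multiple of $\det\nabla q$. Hence the singular states near $V^*$ are exactly those in $\Pi$. At each of them the reduced quadratic map is close to $q$, so $\Phi$ has local degree $\pm2$.

It follows that $\Phi$ is open near $V^*$. Thus $V^*$ is incoherent, but no nearby state is a collapse state. Here line $\{1,2\}$ is capacitive. Reversing the signs of $B_{11},B_{12},B_{22},V_1,V_2$ gives the same example with three inductive lines.
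\end{example}

\section{Characterization of Collapse}\label{sec:collapse}

Our first main result shows that Example~\ref{ex:triangle} is exceptional on every graph.

\begin{thm}[Generic characterization]\label{thm:generic}
Fix a connected graph and the characteristics. There is a semialgebraic set $\calZ\subset\calY$ of measure zero such that the following hold for every $Y\notin\calZ$.
\begin{itemize}
\item[(a)] A state is incoherent if and only if it is a limit of collapse states.
\item[(b)] There is a semialgebraic set $E\subset\bbC^n$ of dimension at most $2n-2$ such that every incoherent state $x$ with $F(x)\notin E$ is a fold and has at most one bus at a breakpoint.
\end{itemize}
\end{thm}

By (a) and Proposition~\ref{prop:coherent}, if such a grid can follow every ramp continuously from every state near $x^*$, then its local response is unique and Lipschitz. Almost every ramp from a given demand avoids $E$ at positive times. By (b), every incoherent state that such a ramp reaches is itself a collapse state. It is a fold within one regime, or a fold at the limit of one controller.

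The core of the proof is the following property of~\eqref{eq:jac}, which is proved in the appendix.

\begin{prop}\label{prop:sign}
Fix a connected graph, a state $x$ and a regime $\sigma$ at $x$. The polynomial $Y\mapsto d_\sigma(x,Y)$ takes both signs in every neighborhood of each of its zeros in $\calY$.
\end{prop}

\subsection{Proof of Theorem~\ref{thm:generic}}

We first show, for arbitrary $Y$, that a change of orientation produces a fold.

\begin{lemma}\label{lem:fold}
Let $W$ be a $C^1$ hypersurface through $x$ on which $F$ is a $C^1$ immersion. Assume that, near $x$, no state outside $W$ has a bus at a breakpoint, and that $\det\nabla F$ is positive on one side of $W$ and negative on the other. Then $x$ is a fold.
\end{lemma}

\begin{proof}
Write $W=\{s=0\}$ locally, with $\nabla s\neq0$. Each side lies in one regime, so $F$ agrees on $\{\pm s\geq0\}$ with a $C^1$ map $F_\pm$ defined near $x$. Choose $C^1$ coordinates $(\pi,\psi)$ near $F(x)$ in which the image of a small piece of $W$ is $\{\psi=0\}$.

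Since $F_+=F_-$ on $W$, the two maps $(\pi\circ F_\pm,s)$ have the same nonzero Jacobian determinant at $x$. In these coordinates, $\partial_s(\psi\circ F_\pm)$ equals $\det\nabla F_\pm$ times a nonzero factor whose sign is the same in both cases. This derivative thus has opposite signs on the two sides. As $\psi\circ F=0$ on $W$, integration in $s$ shows that $\psi\circ F$ does not change sign.
\end{proof}

\emph{The exceptional set.} A \emph{face} is a set of states obtained by confining each $\xi_i$ either to one breakpoint or to the interior of one piece. There are finitely many faces, and all states of a face have the same regimes. Let $\calZ$ consist of those $Y$ for which the restriction of some $d_\sigma(\cdot,Y)$ to some face has a local extremum with value zero. This set is semialgebraic.

Suppose that $\calZ$ has an interior point. By semialgebraic selection and generic continuity, there are a face, a regime $\sigma$, a sign $\epsilon$, and continuous functions $x(Y)$ and $r(Y)>0$ on an open subset of $\calY$ such that
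\[
 d_\sigma(x(Y),Y)=0,\qquad \epsilon\,d_\sigma(x',Y)\geq0
\]
for all $x'$ in the face with $\|x'-x(Y)\|<r(Y)$. Fix $Y^*$ in that subset. For $Y$ near $Y^*$ we may take $x'=x(Y^*)$, which contradicts Proposition~\ref{prop:sign}. Hence $\calZ$ has measure zero.

\emph{Proof of (b).} Fix $Y\notin\calZ$. Let $O_\pm$ be the open set of states with no bus at a breakpoint and $\pm\det\nabla F>0$. The complement $W$ of $O_+\cup O_-$ is closed. It has empty interior, because $Y\notin\calZ$ prevents $\det\nabla F$ from vanishing on an open set. We claim that
\begin{equation}\label{eq:both}
 \{\text{incoherent states}\}=\cl O_+\cap\cl O_- .
\end{equation}
Near a coherent state only one sign occurs. Conversely, if $\pm d_\sigma(x)>0$, then $x\in\cl O_\pm$, as one sees by moving into the pieces selected by $\sigma$. If $d_\sigma(x)=0$, then $d_\sigma$ takes both signs arbitrarily close to $x$ on its face, so $x$ lies in both closures. This proves~\eqref{eq:both}.

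Let $W^\circ$ be the relatively open set of points of $W$ near which $W$ is a $C^1$ hypersurface and $F|_W$ is a $C^1$ immersion. Put $W'=W\setminus W^\circ$ and $E=F(W')$. Decompose $W$ into cells on which $F$ has constant rank. A point of $W'$ lies either in a cell of rank at most $2n-2$ or in the frontier of a cell. Hence $\dim E\leq2n-2$.

An incoherent state with $F(x)\notin E$ lies in $W^\circ$. It is a fold by~\eqref{eq:both} and Lemma~\ref{lem:fold}. At most one bus is at a breakpoint there, since otherwise $W$ would contain two transversal hyperplanes through $x$.

\emph{Proof of (a).} The coherent states form an open set, which contains no collapse state by Proposition~\ref{prop:coherent}. For the converse, suppose that a small open ball $O$ around an incoherent state contains no collapse state.

We first show that all fibers of $F|_O$ are finite. The values with infinite fiber form a semialgebraic set of dimension less than $2n$. Given $w_0$, almost every ray from $w_0$ meets this set in finitely many points. For such a direction $r$ and small $\delta>0$, the set
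\[
 C=\{x\in O\mid F(x)=w_0+tr\text{ for some }t\in(0,\delta)\}
\]
has dimension at most one, so $\cl C\setminus C$ is finite. Every $x\in O$ with $F(x)=w_0$ lies in $\cl C\setminus C$, because it is not a collapse state.

It follows that $\dim(W'\cap O)\leq\dim E\leq2n-2$, so $O\setminus W'$ is connected. The closed sets $\cl O_+$ and $\cl O_-$ cover it, and both meet it by~\eqref{eq:both}. They therefore have a common point in $O\setminus W'$. This point lies in $W^\circ$ and is a fold by Lemma~\ref{lem:fold}, a contradiction. \hfill$\square$

\section{Application to Radial and Meshed Networks}\label{sec:networks}

We now ask how to decide coherence. The input consists of $Y$, with nonzero entries on the lines, the phasors $V$, and one or two tangents for each bus. For statements about bit complexity, all real and imaginary parts are rational.

The question matters even if controllers switch one at a time. If reactive reserves are uncertain, any subset of the regulators may be saturated at a measured voltage profile. Giving every regulator both tangents tests all these cases, and all switches between them, at once.

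\begin{thm}[Radial networks]\label{thm:tree}
If the graph is a tree, coherence can be decided with $O(n^2\log n)$ arithmetic operations and comparisons, and in polynomial time for rational data.
\end{thm}

\begin{thm}[One cycle]\label{thm:ring}
Deciding coherence is coNP-complete. This holds already for networks in which
\begin{itemize}
\item there is exactly one cycle, and $V_i=1$ for all $i$,
\item every line has impedance $R+jX$ with $X>0$ and $R\in\{0,X\}$, and every shunt has $\re y_i\geq0$,
\item the only controllers are voltage regulators~\eqref{eq:avr}.
\end{itemize}
For the same class, it is NP-hard to decide whether the given state is a limit of collapse states.
\end{thm}

\begin{remark}
Losses are essential in Theorem~\ref{thm:ring}. If $Y$ is purely imaginary, the Jacobian of $(\theta,\log v)\mapsto S$ is symmetric. With controllers~\eqref{eq:avr}, each $d_\sigma$ is a positive multiple of the principal minor that omits the regulated voltages. Coherence then means that the block common to all regimes is nonsingular and that its Schur complement on the switching voltages is positive definite. This takes polynomial time to check on any graph.
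\end{remark}

\subsection{Proof of Theorem~\ref{thm:tree}}

Root the tree at bus $0$. For $i\geq1$, let $p(i)$ be the parent of $i$ and $z_i=-1/Y_{i,p(i)}$. Let $\mu_i=|V_i|^2$, and let $s_i$ be the power that arrives at $i$ from its parent. By the branch flow equations~\cite{baran}, the squared voltage and the power at the parent's end of the line are
\begin{equation}\label{eq:branch}
 (\hat\mu_i,\hat s_i)=\Big(\frac{|\mu_i+z_i\bar s_i|^2}{\mu_i},\ s_i+z_i\frac{|s_i|^2}{\mu_i}\Big).
\end{equation}
Let $T_i$ be the Jacobian of~\eqref{eq:branch}, acting on $\bbR\times\bbC=\bbR^3$. On this space we use the commutative, associative and bilinear product
\[
 (\omega,s)*(\omega',s')=(\omega\omega',\ \omega s'+\omega's),
\]
and we write $\omega(b)$ for the first component of $b$. Given a regime, define recursively
\begin{equation}\label{eq:rec}
\begin{aligned}
 a_i&=(2\mu_i\alpha_i,\ 2\mu_i\alpha_i\bar y_i-\nu_i),\\
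 b_i&=T_i\,(a_i*b_{k_1}*\dots*b_{k_l}),
\end{aligned}
\end{equation}
where $k_1,\dots,k_l$ are the children of $i$. Let $b_0$ be the product of the vectors $b_k$ of the children of the root.

\begin{lemma}\label{lem:rec}
One has $d_\sigma=\gamma\,\omega(b_0)$, where $\gamma\neq0$ depends only on $Y$ and $V$.
\end{lemma}

\begin{proof}
Both sides are linear in each tangent, so we may assume $2\mu_i\alpha_i=1$, that is, $\delta\xi_i=\delta\mu_i$. Let $\hat J$ be the $3n\times3n$ matrix that maps $(\delta\mu_i,\delta s_i)_i$ to the voltage and balance residuals
\[
 \delta\hat\mu_i-\delta\mu_{p(i)},\qquad
 \delta s_i-(\bar y_i-\nu_i)\delta\mu_i-\sum\nolimits_k\delta\hat s_k .
\]
Here $k$ runs over the children of $i$, $\delta\mu_0=0$, and $(\delta\hat\mu_i,\delta\hat s_i)=T_i(\delta\mu_i,\delta s_i)$.

The $n$ voltage rows are independent. Indeed, only row $i$ involves $\delta s_i$, and it does so with a nonzero coefficient because $\mu_i+z_i\bar s_i=V_{p(i)}\bar V_i\neq0$. The linearized change of variables $(\delta\theta,\delta\mu)\mapsto(\delta\mu,\delta s)$ maps into the kernel of these rows. It is injective, since $\delta\mu=0$ and $\delta s_i=0$ force $\delta\theta_i=\delta\theta_{p(i)}$. So it maps onto that kernel, and it turns the balance rows into $J_\sigma$. Neither it nor the voltage rows depend on the $\nu_i$. Hence $d_\sigma=\gamma\det\hat J$ with $\gamma$ as claimed.

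It remains to show that $\det\hat J=\omega(b_0)$. This is a polynomial identity in the entries of the $T_i$. We may therefore assume that all $\omega(b_i)$ are nonzero, as they are for $T_i=I$. Eliminate from the leaves. Once the subtree of a child $k$ is eliminated, $(\delta\mu_i,\delta\hat s_k)=b_k\,\delta\mu_i/\omega(b_k)$. The balance rows at $i$ then eliminate $\delta s_i$ with unit pivots and give
\[
 (\delta\hat\mu_i,\delta\hat s_i)=\frac{b_i}{\prod_k\omega(b_k)}\,\delta\mu_i .
\]
The voltage row at $i$ thus has pivot $\omega(b_i)/\prod_k\omega(b_k)$, and eliminating it continues the induction. The product of the pivots telescopes to $\omega(b_0)$.
\end{proof}

We will run~\eqref{eq:rec} on sets of vectors, with $A*B=\{a*b\mid a\in A,\,b\in B\}$. Cardinalities multiply under this operation, but numbers of extreme rays essentially add.

\begin{lemma}\label{lem:rays}
Let $A,B\subset\bbR^3$ be finite and non-empty, with $0\notin\co(A*B)$. Then $\cone(A*B)$ has at most $|A|+|B|+2$ extreme rays.
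\end{lemma}

\begin{proof}
If $\omega$ vanished at some $a\in\co A$ and some $b\in\co B$, then $0=a*b\in\co(A*B)$. So $\omega$ has a strict sign on one of the sets, say $B$. After positive rescaling of elements, and possibly replacing $B$ by $-B$, we have $B=\{1\}\times P$ and
\[
 A=(\{1\}\times P_+)\cup-(\{1\}\times P_-)\cup(\{0\}\times P_0)
\]
with finite sets $P,P_\pm,P_0\subset\bbC$. The set $A*B$ has the same form as $A$, with $P_\pm$ replaced by $P_\pm+P$. At most $|P_0|$ extreme rays have $\omega=0$.

Every other extreme ray passes through a point $\pm(1,p+p')$ with $p\in P_\pm$ and $p'\in P$. Some functional $(\omega,s)\mapsto c\,\omega+\langle\phi,s\rangle$ vanishes on this ray and is positive on the rest of the cone. Then $p$ and $p'$ are the unique minimizers of $\langle\pm\phi,\cdot\rangle$ on $P_\pm$ and on $P$. As a direction turns once around the circle, the minimizer on a planar set of $l$ points changes at most $l$ times. This proves the bound if $P_+$ or $P_-$ is empty.

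Otherwise fix $p_\pm\in P_\pm$. The cone contains the nonzero vector $(0,p_+-p_-)$, so $\langle\phi,p_+-p_-\rangle>0$. The directions $\phi$ of rays with $\omega>0$ therefore lie in one open half circle, and the directions $-\phi$ of rays with $\omega<0$ lie in the opposite one. Cut the first half circle where the minimizer on $P_+$ or $P$ changes, and the second where the minimizer on $P_-$ or $P$ changes. This leaves at most $|P_+|+|P_-|+|P|+2$ arcs, each of which accounts for at most one ray.
\end{proof}

The algorithm replaces $a_i$ by the set of its one or two values, and evaluates~\eqref{eq:rec} one product or linear map at a time. Each initial or intermediate set $A$ is treated as follows.
\begin{enumerate}
\item If $0\in\co A$, stop and report incoherence.
\item Otherwise keep one element of $A$ on each extreme ray of $\cone A$, and discard the rest.
\end{enumerate}
At the root, report coherence if and only if $\omega$ has one strict sign on the remaining set.

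Every computed vector is the value of a subexpression of~\eqref{eq:rec} for an actual regime. If the tangents outside that subexpression are fixed, $d_\sigma$ is a linear function of this value. A stop therefore exhibits a vanishing convex combination of the $d_\sigma$, and the state is incoherent. If there is no stop, induction and bilinearity show that the value for any regime is a nontrivial nonnegative combination of the vectors kept. The test at the root is then correct by Lemma~\ref{lem:rec}.

By Lemma~\ref{lem:rays} and induction, a pruned set that involves $l$ buses has at most $4l-2$ elements. A product of sets involving $l$ and $l'$ buses thus has $O(ll')$ elements. It is tested and pruned in $O(ll'\log n)$ operations by a convex hull computation in $\bbR^3$~\cite{preparata}. Every pair of buses is brought together exactly once, so $\sum ll'\leq n^2$. The linear maps cost $O(n^2\log n)$ in total, including pruning. Finally, each $a_i$ and $T_i$ occurs only once in~\eqref{eq:rec}, so all vectors have polynomial bit length. \hfill$\square$

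\subsection{Proof of Theorem~\ref{thm:ring}}

One regime with $d_\sigma=0$, or two with opposite signs, certify incoherence. So the problem is in coNP.

For hardness, take a ring through bus $0$ whose buses have no controllers. Attach each regulator to a ring bus by a separate line of impedance $j$. Let all voltages be $1$ and put every regulator at a breakpoint. Its tangents are $(1,0)$ and $(0,-j)$, which we label by $\sigma=0$ and $\sigma=1$.

\emph{Transfer matrices.} We follow the linearized equations around the ring. The variables are $(\rho,P,Q,\theta)$, where $\theta$ now denotes the variation of the angle and $P+jQ$ that of the power flowing against the direction of travel. A line acts by
\begin{equation}\label{eq:line}
 \rho\mapsto\rho+RP+XQ,\qquad\theta\mapsto\theta+XP-RQ,
\end{equation}
and a shunt with $2\bar y=G+jB$ acts by
\begin{equation}\label{eq:shunt}
 P\mapsto P+G\rho,\qquad Q\mapsto Q+B\rho .
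\end{equation}
In both regimes, the diagonal block of $-J_\sigma$ at a regulator bus is the identity. Eliminating it leaves the determinant unchanged and produces the \emph{switch} $Q\mapsto Q+\sigma\rho$ at the adjacent ring bus.

The remaining matrix, on ring buses $1,\dots,l$, is block tridiagonal. Its off-diagonal blocks are invertible and independent of the regime. Start at bus $0$ with $\rho=\theta=0$, and let $Z_i$ map the initial $(P,Q)$ to $(\theta,\rho)$ after the $i$-th line. Replace the first block column by the sum over $i\leq l$ of block column $i$ times $Z_i$. All its blocks then vanish except the last, which is a fixed invertible matrix times $Z_{l+1}$. Since $Z_1$ is also fixed and invertible,
\begin{equation}\label{eq:minor}
 d_\sigma=\gamma\det Z_{l+1}
\end{equation}
with $\gamma\neq0$ independent of the regime.

Let $e_\rho,e_P,e_Q,e_\theta$ be the coordinate vectors. Let $\Gamma$ be the group of rational $4\times4$ matrices of determinant one that fix $e_\theta$.

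\begin{lemma}\label{lem:group}
Every element of $\Gamma$ is a product of rational maps~\eqref{eq:line} with $X>0$, $R\in\{0,X\}$ and~\eqref{eq:shunt} with $G\geq0$. Such a product can be found in polynomial time.
\end{lemma}

\begin{proof}
First ignore $\theta$, and let $E_{ab}(t)$ add $t$ times coordinate $b$ to coordinate $a$. For $t>0$ we have at our disposal $E_{Q\rho}(\pm t)$, $E_{P\rho}(t)$, $E_{\rho Q}(t)$ and $E_{\rho P}(t)E_{\rho Q}(t)$. The matrix $H_t=E_{\rho Q}(t)E_{Q\rho}(-2/t)$ satisfies $H_t^2=\diag(-1,1,-1)$. This yields $E_{\rho Q}(-t)=E_{Q\rho}(-2/t)H_t^3$, and hence $E_{\rho P}(t)$. Conjugation by $H_1^2$ reverses the sign of $t$ in $E_{\rho P}(t)$ and $E_{P\rho}(t)$. Commutators give $E_{PQ}$ and $E_{QP}$. By Gaussian elimination, we obtain every rational $3\times3$ matrix of determinant one with a bounded number of factors.

It remains to add an arbitrary rational linear form in $(\rho,P,Q)$ to $\theta$. With $\theta$ restored, $H_t^4$ adds $4tP$ to $\theta$ and does nothing else. Place it between fixed products that realize a signed permutation of determinant one and its inverse. The result adds $\pm4t$ times any chosen coordinate to $\theta$, plus a form that does not depend on $t$. Composing the six choices of coordinate and sign, with suitable $t>0$, gives any form.
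\end{proof}

The switch is $I+\sigma e_Qe_\rho^\top$. By conjugation in $\Gamma$ we can realize
\begin{equation}\label{eq:switch}
 I+\sigma\,b\,\phi^\top,\qquad b\notin\bbR e_\theta,\quad \phi^\top b=\phi^\top e_\theta=0,
\end{equation}
for any such rational $b$ and $\phi\neq0$. To see this, send $e_Q$ to $b$ and $e_\rho$ to a vector on which $\phi$ equals $1$. Send $e_P$ to a vector that completes $b,e_\theta$ to a basis of $\ker\phi^\top$, scaled to make the determinant one.

\emph{The reduction.} Subset sum asks, for positive integers $c_1,\dots,c_m$ and $c$, whether $\sum_ic_i\sigma_i=c$ for some $\sigma\in\{0,1\}^m$. It is NP-complete~\cite{garey}. Put
\[
 M=1+\Big(\sum\nolimits_ic_i\Big)^2,\qquad \varepsilon=\frac1{16Mm^2}.
\]
We use $2m$ regulators with labels $\tau_1,\sigma_1,\dots,\tau_m,\sigma_m$, in this order. Consider first the ideal switches $I+\tau_ie_\theta\phi_i^\top$ and $I+\sigma_ib_ie_P^\top$, where
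\begin{align*}
 \phi_i&=2c_ie_\rho+Me_P+2M\varepsilon^{-i}e_Q,\\
 b_i&=c_ie_\rho+\varepsilon^ie_Q+(c_i^2-2cc_i+M)e_\theta .
\end{align*}
After them, add $(c^2-\frac12)P$ to $\theta$, and permute $(\rho,P,Q)$ cyclically so that $Q$ takes the place of $\rho$.

Until the permutation, $P$ is constant and $Q$ changes only by multiples of $P$. Up to a fixed sign, $\det Z_{l+1}$ is therefore the final $\theta$ of the solution with $P=1$ whose $Q$ ends at zero. At the switch $\tau_i$ this solution has $\rho=\sum_{k<i}c_k\sigma_k$ and $Q=-\sum_{k\geq i}\varepsilon^k\sigma_k$. Its final $\theta$ is thus within $2Mm^2\varepsilon=\frac18$ of
\begin{multline*}
 \Psi(\sigma,\tau)=c^2-\tfrac12+\sum_i(c_i^2-2cc_i)\sigma_i\\
 +2\sum_{k<i}c_ic_k\sigma_k\tau_i+M\sum_i(\sigma_i-\tau_i)^2 .
\end{multline*}
We have $\Psi(\sigma,\sigma)=(\sum_ic_i\sigma_i-c)^2-\frac12$. For $\tau\neq\sigma$,
\[
 \Psi(\sigma,\tau)\geq\Psi(\sigma,\sigma)-\Big(\sum\nolimits_ic_i\Big)^2+M\geq\tfrac12 .
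\]
So $|\Psi|\geq\frac12$ and $\Psi(0,0)>0$, and $\Psi$ takes a negative value exactly if the subset sum instance is solvable.

The switches $\sigma_i$ are of the form~\eqref{eq:switch}. To bring the switches $\tau_i$ into this form, replace $e_\theta$ by $e_\theta+\delta(Me_\rho-2c_ie_P)$ with $0<\delta\leq1$. The transfer matrix is a product of $O(m)$ matrices with entries of polynomial bit length. In every regime, $\det Z_{l+1}$ therefore changes by at most $\delta\,2^{N}$, where $N$ is polynomial in the input size. Take $\delta=2^{-N-3}$. The total error is then at most $\frac14$, so all signs are those of $\Psi$, up to a common factor.

Lemma~\ref{lem:group} turns this product into a network of polynomial size. By the same lemma, we may pad the product with factors equal to the identity so that it begins and ends with a line. Consecutive shunts and switches share a bus. By~\eqref{eq:minor}, the state is incoherent if and only if the instance is solvable.

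In these networks no regime has determinant zero. If the state is incoherent, two regimes that differ at one regulator have opposite signs. Moving the other regulators slightly into their pieces gives folds arbitrarily close to the state, by Lemma~\ref{lem:fold}. If the state is coherent, there are no collapse states near it. This proves the last claim. \hfill$\square$

\begin{remark}
No fixed short list of regimes can replace the algorithm of Theorem~\ref{thm:tree}. Replace the ring by a path that starts at a leaf with $(\rho,P,Q)=(1,0,0)$ and ends at bus $0$. By Lemma~\ref{lem:rec}, $d_\sigma$ is proportional to the final $\rho$. With switches $P\mapsto P\pm\sigma_i\rho$ and a final fixed matrix, we can make this equal to $\|\sigma-\sigma^*\|_1-\frac12$. Any prescribed regime $\sigma^*$ can thus be the only one with the wrong sign.
\end{remark}

\section{Conclusion}

For almost all admittances on any connected graph, the forward Lipschitz condition of~\cite{source}, imposed for all Lipschitz variations of loads and set-point ranges, fails exactly on the closure of the collapse states. It can be tested in nearly quadratic time on radial networks, and one cycle makes the test coNP-complete.

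These results have three limitations. Lossless networks, and networks without shunts, form sets of measure zero in $\calY$, so Theorem~\ref{thm:generic} makes no claim about them. The hard instances use shunts of unrestricted size and numbers with many digits, and leave open the complexity for well-scaled grids. Finally, we have not classified the incoherent states from which a particular redispatch can still rescue the grid. Doing so would tell a feedback optimizer how much control authority it needs to keep in reserve.

\appendix[Proof of Proposition~\ref{prop:sign}]

Write $J(Y)$ and $d(Y)$ for the Jacobian and its determinant at the fixed state and regime. For $\lambda\in\bbC^n$ put $\lambda_0=0$. By~\eqref{eq:jac}, subtracting $\eta\in\bbC$ from $\bar Y_{ii}$ changes $\langle\lambda,Jh\rangle$ by
\begin{equation}\label{eq:dshunt}
 2v_i^2\re(\eta\bar\lambda_i)\,\rho_i(h).
\end{equation}
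Subtracting $\eta$ from $\bar Y_e$ for a line $e=\{i,k\}$, with the diagonal fixed, changes it by
\begin{equation}\label{eq:dline}
 \re\Big(\eta\big(\bar\lambda_i\zeta_{ik}(h)+\bar\lambda_k\overline{\zeta_{ik}(h)}\big)\Big).
\end{equation}
The first perturbation has rank at most one, so $d$ is affine along it. The second can have rank two, so $d$ could be a perfect square along it. We rule out this behavior by comparing $d$ with a determinant that is affine in the lines.

\begin{lemma}\label{lem:top}
The polynomial $d$ is real affine in each $Y_{ii}$. Let $a$ be obtained by differentiating $d$ once with respect to $\re Y_{ii}$ for every $i$ with $\alpha_i\neq0$. Then $a$ is a nonzero polynomial that is real affine in each $Y_e$.
\end{lemma}

\begin{proof}
The entry $Y_{ii}$ occurs only in the column of $\delta\xi_i$, which gives the first claim. In the determinant $a$, this column is a constant $\kappa_i\in\bbC\setminus\{0\}$ at bus $i$ and zero elsewhere. Here $\kappa_i=-2v_i^2\alpha_i$ if $\alpha_i\neq0$, and $\kappa_i=\nu_i$ otherwise. Expansion along these columns shows that $a$ is a nonzero multiple of the determinant of
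\[
 \delta\theta\mapsto\Big(\sum\nolimits_{k\neq i}\re(\bar\kappa_i\bar Y_{ik}V_i\bar V_k)(\delta\theta_i-\delta\theta_k)\Big)_{i=1}^n .
\]
By the directed matrix-tree theorem, this is a sum with one term for each spanning tree. The term is a product of nonzero real linear forms in $Y_e$, one for each line $e$ of the tree. Different trees cannot cancel, and there is at least one.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sign}]
Suppose that $d\geq0$ on an open polydisc $\Omega\subset\calY$, and that its zero set $Z\subset\Omega$ is not empty. The case $d\leq0$ is the same. By shrinking $\Omega$ around a point of $Z$ where the rank of $J$ is largest, we may assume that this rank is constant on $Z$.

By Lemma~\ref{lem:top}, $d$ is harmonic in the diagonal entries. The minimum principle shows that $Z$ is invariant under changes of these entries within $\Omega$. The derivative estimates for nonnegative harmonic functions give $|a|\leq Cd$ locally in $\Omega$. Since $d$ vanishes to second order at its minima,
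\begin{equation}\label{eq:double}
 a=0\quad\text{and}\quad\nabla a=0\quad\text{on }Z .
\end{equation}

Call a line $e$ \emph{free} at $Y\in Z$ if $d$ stays zero when $Y_e$ alone is changed. If every line were free at every point of $Z$, changing one entry at a time would give $Z=\Omega$. Then $a\equiv0$, contrary to Lemma~\ref{lem:top}. So we can fix $Y\in Z$ and a line $e=\{i,k\}$ that is not free at $Y$.

Let $K$ be the kernel of $J(Y)$, and $K^*$ the orthogonal complement of its range. If a nonzero $h\in K$ had $\zeta_{ik}(h)=0$, or a nonzero $\lambda\in K^*$ had $\lambda_i=\lambda_k=0$, then $e$ would be free by~\eqref{eq:dline}. Hence the maps
\begin{equation}\label{eq:inj}
 K\ni h\mapsto\zeta_{ik}(h),\qquad K^*\ni\lambda\mapsto(\lambda_i,\lambda_k)
\end{equation}
are injective. In particular, $\dim K\in\{1,2\}$.

For $Y'$ near $Y$, let $\Sigma(Y'):K\to K^*$ be the Schur complement in $J(Y')$ of the invertible block from $K^\perp$ to the range of $J(Y)$. Then $d$ is $\det\Sigma$ times a nonvanishing factor. The derivative of $\Sigma$ at $Y$ is given by~\eqref{eq:dshunt} and~\eqref{eq:dline}, restricted to $K^*\times K$. Since the rank is constant, $\Sigma$ vanishes on $Z$, and hence along all diagonal directions. By~\eqref{eq:dshunt}, for every bus $l$,
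\begin{equation}\label{eq:compl}
 \lambda_l\,\rho_l(h)=0\qquad\text{for all }\lambda\in K^*,\ h\in K .
\end{equation}

\emph{Case $\dim K=1$.} Let $h$ and $\lambda$ span $K$ and $K^*$. The scalar $\Sigma$ has a local extremum at $Y$, so~\eqref{eq:dline} vanishes for every $\eta$. With~\eqref{eq:inj}, this gives $|\lambda_i|=|\lambda_k|\neq0$. In particular $i,k\neq0$. By~\eqref{eq:compl}, $\rho_i(h)=\rho_k(h)=0$, and so $h$ has $\delta\theta_i\neq\delta\theta_k$.

Keep $\lambda$ and $\eta$ fixed, and regard~\eqref{eq:dline} as a functional on all variations. It is a combination of $\rho_i+\rho_k$ and $\delta\theta_i-\delta\theta_k$ that vanishes at $h$. So it is a multiple of $\rho_i+\rho_k$. Since $\lambda_i,\lambda_k\neq0$, it can be cancelled through~\eqref{eq:dshunt} by changes of size $O(|\eta|)$ in $Y_{ii}$ and $Y_{kk}$. The vector $\lambda$ is then still orthogonal to the range of $J$, so for small $\eta$ we remain in $Z$. Undoing the diagonal changes also keeps us in $Z$. Thus $d$ vanishes for all small changes of $Y_e$, and hence for all changes. So $e$ is free, a contradiction.

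\emph{Case $\dim K=2$.} Now $\zeta_{ik}$ maps $K$ onto $\bbC$, so $\rho_i+\rho_k$ does not vanish on $K$. Exchanging $i$ and $k$ if necessary, we may assume that $\rho_k$ does not. By~\eqref{eq:compl}, $\lambda_k=0$ on $K^*$. By~\eqref{eq:inj}, $\lambda_i$ then maps $K^*$ onto $\bbC$.

Use $\zeta_{ik}$ and $\lambda_i$ as coordinates on $K$ and $K^*$. By~\eqref{eq:dline}, the matrix of the form $\langle\lambda,\Sigma h\rangle$ is that of multiplication by $\eta$, up to $O(|\eta|^2)$. Its first column therefore winds once around the origin as $\eta$ traverses a small circle. This persists under small changes of all other entries of $Y$. For each such change, the column vanishes for some $\eta$ inside the circle, which gives a point of $Z$.

At that point $a=0$ and $\nabla a=0$ by~\eqref{eq:double}. Since $a$ is affine in $Y_e$, it vanishes for all values of $Y_e$. The other entries range over an open set, so $a\equiv0$. This contradicts Lemma~\ref{lem:top}.
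\end{proof}

\end{document}
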